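# Exact recovery by resistant convex clustering: When does the Huber loss beat least squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistant convex clustering uses the Huber loss in place of the squared error. Its existing theory keeps the centroids bounded under contamination, but does not say when the clusters are correct. We find the sharp threshold for exact recovery of two clusters in high dimensions. It covers all cluster proportions and a broad class of convex losses, and it needs no moments of the noise. The Huber loss can be exponentially better than least squares even without outliers. With standard Gaussian noise, a cluster holding a small fraction $w$ of the sample requires separation $\sqrt2/w$ per coordinate under least squares. Under the Huber loss it requires only $2\sqrt{\log(1/w)}+O(1)$, and no loss in the class does better. For balanced clusters, the best adjusted Rand index on the solution path jumps from 0 to 1 at the threshold. For balanced clusters and log-concave noise, the optimal threshold over all these losses is where the squared maximal correlation between signal and observation equals $2/3$.

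**Keywords:** Convex clustering, exact recovery, Huber loss, maximal correlation, phase transition.

## 1 Introduction

Convex clustering gives each observation its own centroid and penalizes the distances between centroids (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). Observations whose centroids coincide form a cluster.

Sun et al. (2025) replaced the squared error by the coordinatewise Huber loss with cutoff $\tau$. They proved a breakdown point of one half when the penalty is large enough. They also simulated two equal groups whose means differ in every coordinate, and recorded the best adjusted Rand index along the solution path. The Huber loss outperformed least squares, and lowering $\tau$ raised the index.

The breakdown theorem does not explain these experiments. Indeed, its hypothesis excludes every penalty at which the output has two clusters, as we note in Section 3. We therefore ask when the method finds the right partition, and whether the Huber loss helps even if there is nothing to resist.

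We answer both questions for two clusters, when the sample size $n$ and the dimension $p$ grow with $\log n=o(p)$. One explicit number $\kappa^*$ decides recovery (Theorem 3). For balanced clusters and $\kappa^*<1$, the whole path is asymptotically uninformative (Theorem 4). We then optimize the threshold over the loss, for balanced clusters in Theorem 6 and for very unbalanced clusters in Theorem 7.

The gain for unbalanced clusters has a simple source. Few penalty terms hold a small cluster together, so it fuses only if its members pull on their centroid with nearly equal forces. Under least squares, these forces differ by the full noise. Under the Huber loss, the large cluster drags the small cluster's centroid until almost all of its residuals lie in the linear part of the loss. There the forces are equal.

**Related work.** For least squares, sufficient conditions for recovery were given by Zhu et al. (2014), Panahi et al. (2017), Jiang et al. (2020) and Sun et al. (2021). The Gaussian mixture bounds of Panahi et al. and Jiang et al. both grow like the reciprocal of the smallest cluster proportion. Chiquet et al. (2017) described least-squares clusters by subgradient certificates, and we use the explicit certificate found in Jiang et al. (2020). Nguyen and Mamitsuka (2021) showed that these clusters lie in separated balls.

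The closest result is that of Dunlap and Mourrat (2024). They showed that least squares cannot separate two unit balls unless half the distance between their centers reaches a constant that tends to $\sqrt2$ with the dimension. Our least-squares benchmark, Proposition 2, follows quickly from these ideas and the simplex geometry of high-dimensional samples (Hall et al., 2005).

Other robust or non-quadratic versions of convex clustering appear in Wang and Allen (2021) and De et al. (2025). We know of no earlier sharp recovery threshold for convex clustering with a non-quadratic loss. Optimizing a loss through exact high-dimensional asymptotics follows the example of Bean et al. (2013) in regression.

## 2 Resistant Convex Clustering of a Mixture

Given $X_1,\dots,X_n\in\mathbb R^p$ and $\lambda>0$, consider

$$
\underset{U\in\mathbb R^{n\times p}}{\text{minimize}}\quad \sum_{i=1}^n\sum_{j=1}^p\rho(X_{ij}-U_{ij})+\lambda\sum_{i<i'}\|U_i-U_{i'}\|_2 . \tag{1}
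$$

A *cluster* of a minimizer is a maximal set of indices with equal rows. We take $\rho(0)=0$. The loss is *admissible* if its score $\psi=\rho'$ is odd, nondecreasing, bounded, Lipschitz and not identically zero. The Huber loss has score $\psi(x)=\max\{-\tau,\min(x,\tau)\}$. Least squares, with $\psi(x)=x$, is treated separately.

The data come from two groups $C_1,C_2$:

$$
X_i=\mu_k+\xi_i,\qquad i\in C_k .
$$

We assume the following throughout.

- The entries $\xi_{ij}$ are independent copies of a variable $\xi$ with a symmetric, everywhere positive density $f$.
- We have $n,p\to\infty$ with $\log n=o(p)$.
- The proportions $\hat w_k=|C_k|/n$ converge to $w_1=w\in(0,1/2]$ and $w_2=1-w$.
- The means are deterministic. The empirical law of the entries of $\delta=\mu_1-\mu_2$ converges weakly to the law of a variable $D$ with $P(D\neq0)>0$.

**Theorem 1 (Informal statement).** *Two balanced clusters are recovered when, somewhere on the path, the between-cluster variance of the scores exceeds twice their within-cluster variance. Otherwise the path is uninformative. For a rare cluster, the Huber loss can need exponentially less separation than least squares.*

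We use the normalized inner product $\langle x,y\rangle=p^{-1}\sum_jx_jy_j$, with norm $\|x\|=\|x\|_2/\sqrt p$, and put

$$
\gamma=n\lambda/\sqrt p .
$$

Scalar functions act on vectors entrywise. A vector is $o(1)$ if its normalized norm is, and $\operatorname{ave}_S$ denotes an average over the index set $S$.

A matrix $U$ minimizes (1) if and only if its scores $y_i=\psi(X_i-U_i)$ satisfy

$$
y_i=\frac\gamma n\sum_{i'\ne i}z_{ii'},\qquad z_{ii'}=-z_{i'i},\qquad \|z_{ii'}\|\le1, \tag{2}
$$

where $z_{ii'}=(U_i-U_{i'})/\|U_i-U_{i'}\|$ whenever $U_i\neq U_{i'}$.

## 3 Exact Recovery Analysis

Minimizers need not be unique, so we define success and failure in their strong forms.

**Definition 1.** A loss *succeeds* if there is a deterministic sequence $\lambda_n$ such that, with probability tending to one, every minimizer has clusters $C_1,C_2$. It *fails* if, with probability tending to one, no minimizer at any $\lambda>0$ has clusters $C_1,C_2$.

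We begin with the benchmark, proved in Appendix S.2.

**Proposition 2.** *Suppose $\|\delta\|^2\to ED^2<\infty$, and let $\sigma^2=E\xi^2\in(0,\infty]$. Least squares fails if $w^2ED^2<2\sigma^2$. It succeeds if $w^2ED^2>2\sigma^2$ and $\xi$ is sub-Gaussian.*

In particular, least squares always fails here when the variance is infinite.

For an admissible loss, define

$$
b(t)=E\psi(t+\xi),\qquad v(t)=\operatorname{Var}\psi(t+\xi).
$$

The function $b$ is odd, Lipschitz and strictly increasing. The function $v$ is even, continuous and positive. For $s\ge0$ and $d\in\mathbb R$, let $t_1(s,d)$, $t_2(s,d)$ and $g(s,d)$ solve

$$
b(t_1)=w_2g,\qquad b(t_2)=-w_1g,\qquad t_1-t_2+sg=d. \tag{3}
$$

There is exactly one solution, because

$$
g\mapsto b^{-1}(w_2g)+b^{-1}(w_1g)+sg
$$

is an increasing bijection from its domain onto $\mathbb R$. In a coordinate with mean difference $d$, the number $t_k$ is the offset of the $k$th group mean from its centroid, and $sg$ is the gap between the two centroids. Put

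$$
G(s)^2=E\,g(s,D)^2,\qquad V_k(s)=E\,v(t_k(s,D)),
$$

$$
\kappa(s)=\min_{k=1,2}\frac{w_k^2\,G(s)^2}{2V_k(s)},\qquad \kappa^*=\sup_{s\ge0}\kappa(s). \tag{4}
$$

These functions are continuous, and $G$ decreases strictly to zero. Since $|t_k(s,d)|\le|d|$, each $V_k$ is bounded away from zero. Hence the supremum is attained.

**Theorem 3.** *An admissible loss succeeds if $\kappa^*>1$ and fails if $\kappa^*<1$. In the first case one may take any $s>0$ with $\kappa(s)>1$ and any $\lambda_n$ with $n\lambda_n/\sqrt p\to G(s)$.*

*Proof.* Rescale so that $\sup|\psi|=1$. We use Lemmas S.1–S.3 of the appendix and work on the event of Lemma S.2. For $t\in\mathbb R^p$, write $\bar v(t)=p^{-1}\sum_jv(t_j)$.

First minimize (1) under the restriction that $U_i=u_k$ for $i\in C_k$. Let $(u_1,u_2)$ be any solution, and let $\bar y_k=\operatorname{ave}_{C_k}y_i$. The optimality conditions are

$$
\bar y_1=\hat w_2\gamma z,\qquad \bar y_2=-\hat w_1\gamma z,\qquad\|z\|\le1, \tag{5}
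$$

with $z=(u_1-u_2)/\|u_1-u_2\|$ if $u_1\ne u_2$. Set

$$
\hat g=\gamma z=\bar y_1-\bar y_2,\qquad \hat s=\|u_1-u_2\|/\gamma,\qquad \hat t_k=\mu_k-u_k .
$$

Then $\|\hat g\|\le2$ and $\hat t_1-\hat t_2+\hat s\hat g=\delta$. By Lemma S.2(c), $\bar y_k=b(\hat t_k)+o(1)$. So these quantities solve (3) approximately, and Lemma S.3 gives

$$
\|\hat g\|=G(\hat s)+o(1),\qquad \bar v(\hat t_k)=V_k(\hat s)+o(1),\qquad b(\hat t_k)=b(t_k(\hat s,\delta))+o(1), \tag{6}
$$

uniformly over $\lambda$ and over solutions.

*Failure.* Suppose a minimizer of (1) has clusters $C_1,C_2$. It solves the restricted problem, and $\|\hat g\|=\gamma$. Lemmas S.1(a) and S.2(c) give

$$
2\bar v(\hat t_k)\le \hat w_k^2\gamma^2+o(1),\qquad k=1,2 .
$$

By (6), $\kappa(\hat s)\ge1-o(1)$. For large $n$ this is impossible if $\kappa^*<1$.

*Success.* If $\kappa^*>1$, continuity provides $s>0$ with $\kappa(s)>1$. Let $\gamma\to G(s)$. If $\hat s=0$, then (6) gives $G(0)\le G(s)+o(1)$, which is false for large $n$. Thus every restricted solution has $u_1\ne u_2$. It follows that $\|\hat g\|=\gamma$ and $G(\hat s)\to G(s)$, so $\hat s\to s$.

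Subtracting the equations (3) for $s$ and $\hat s$, and using $|g|\le2$, gives

$$
\sup_d|g(\hat s,d)-g(s,d)|\le2|\hat s-s|/s .
$$

Hence $b(\hat t_k)=b(t_k(s,\delta))+o(1)$. The vector $t_k(s,\delta)$ is deterministic, so with probability tending to one all rows are typical for it in the sense of Lemma S.2. Parts (a) and (b) of that lemma give

$$
\max_{i,i'\in C_k}\|y_i-y_{i'}\|^2=2V_k(s)+o(1)<\hat w_k^2\gamma^2
$$

for large $n$. Define

$$
z_{ii'}=\frac{y_i-y_{i'}}{\hat w_k\gamma}\quad(i,i'\in C_k),\qquad z_{ii'}=z=-z_{i'i}\quad(i\in C_1,\ i'\in C_2).
$$

By (5), these vectors satisfy (2). So the restricted solution minimizes (1).

By convexity, any other minimizer $U'$ satisfies $\langle z_{ii'},U'_i-U'_{i'}\rangle=\|U'_i-U'_{i'}\|$ for all pairs. Since $\|z_{ii'}\|<1$ within groups, $U'$ is constant on each group. It is therefore a restricted solution, and its two centroids differ. ∎

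For the Huber loss, (5) shows that any output with two clusters has $\gamma=\|\bar y_1-\bar y_2\|\le2\tau$. The breakdown theorem of Sun et al. (2025) assumes $\tau<\lambda\lfloor n/2\rfloor/\sqrt p$, which implies $\gamma>2\tau$. The two theorems thus concern disjoint parts of the path.

Failure of exact recovery might still leave a nearly correct partition somewhere on the path. For balanced clusters it does not.

**Theorem 4.** *Let $w=1/2$, $E|\xi|<\infty$ and $p^{-1}\sum_j|\delta_j|=O(1)$. Suppose the loss is admissible and $\kappa^*<1$. For every $\epsilon>0$, with probability tending to one, no minimizer at any $\lambda>0$ has a cluster of size between $\epsilon n$ and $(1-\epsilon)n$.*

*Consequently, the largest adjusted Rand index on the path tends in probability to $0$ if $\kappa^*<1$, and to $1$ if $\kappa^*>1$.*

The proof is in Appendix S.3. The next result, proved in Appendix S.4, often removes the supremum in (4).

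**Proposition 5.** *If $f$ is log-concave and $\psi$ is concave on $[0,\infty)$, as the Huber score is, then $\kappa^*=\kappa(0)$.*

## 4 Choice of the Loss

**Balanced clusters.** Let $w=1/2$. Let $\theta$ be $D/2$ multiplied by an independent random sign, and put $Y=\theta+\xi$ with $\xi$ independent of $\theta$. Define

$$
\varrho=\sup\operatorname{Corr}\{\phi(\theta),\psi(Y)\},
$$

where $\phi$ and $\psi$ range over odd nondecreasing functions with finite positive variance. This is an odd version of the monotone correlation of Kimeldorf and Sampson (1978). Without shape restrictions, the supremum is the classical maximal correlation.

**Theorem 6.** *Let $w=1/2$. If $\varrho^2>2/3$, some admissible loss succeeds. If $\varrho^2<2/3$, every admissible loss fails. If $f$ is log-concave, $\varrho$ is the maximal correlation of $\theta$ and $Y$.*

*Proof.* With $d=2\theta$, system (3) reduces to $t_1=-t_2=t$ and $g=2b(t)$, where

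$$
t+sb(t)=\theta .
$$

Therefore

$$
\kappa(s)=\frac{R(s)}{2\{1-R(s)\}},\qquad R(s)=\frac{E\,b(t)^2}{E\,\psi(t+\xi)^2},
$$

and $\kappa(s)>1$ exactly when $R(s)>2/3$.

We have $b(\theta)=E\{\psi(Y)\mid\theta\}$, so $R(0)$ is the largest squared correlation of $\psi(Y)$ with a function of $\theta$. By truncation and smoothing, admissible scores are dense among odd nondecreasing functions in $L^2(Y)$. This proves the first claim.

For the second claim we show that $R(s)\le\varrho^2$ for every $s$. We use the quantile comparison of Lehmann (1988). Let $q$ be the increasing bijection of $\mathbb R$ for which $q(Y)$ has the law of $t+\xi$. It is odd by symmetry. For each real $c$, the function

$$
\theta\mapsto P\{q(Y)>c\mid\theta\}-P\{t+\xi>c\mid\theta\}
$$

has mean zero and has the sign of $\theta-t+c-q^{-1}(c)$. Since $\theta-t=sb(t)$ is nondecreasing in $\theta$, its sign can change only from negative to positive. Its covariance with the odd increasing function $\phi(\theta)=b(t)$ is thus nonnegative.

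Integrating against $d\psi(c)$ gives

$$
E\phi(\theta)^2=E\{\phi(\theta)\psi(t+\xi)\}\le E\{\phi(\theta)\psi(q(Y))\}\le\varrho\,\{E\phi(\theta)^2\;E\psi(t+\xi)^2\}^{1/2}.
$$

Hence $R(s)\le\varrho^2$. The last claim is proved in Appendix S.4. ∎

Proposition 2 is the same $2/3$ rule with the ordinary correlation. For standard Gaussian noise, Theorem 6 has the following consequences.

- If $\theta$ is Gaussian, the maximal and ordinary correlations agree (Gebelein, 1941). No admissible loss improves on least squares.
- For every other $\theta$ of finite variance, $\varrho$ exceeds the ordinary correlation. Indeed, $E(\theta\mid Y)=Y+(\log f_Y)'(Y)$ is linear only when $\theta$ is Gaussian.
- If $\theta=\pm a$, the optimal score is $E(\theta\mid Y=x)/a=\tanh(ax)$, and $\varrho^2=E\tanh(a^2+a\xi)$. The optimal loss for these clean Gaussian data is the log-cosh loss, a smooth relative of the Huber loss.

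**Unbalanced clusters.** Let $Q(\alpha)$ be defined by $P\{\xi>Q(\alpha)\}=\alpha$. Let $\tau_0$ be the unique positive root of

$$
E\min(\xi^2/\tau_0^2,\,1)=1/2 .
$$

**Theorem 7.** *Suppose $|D|=\Delta$ is constant.*

*(a) Fix $\tau>\tau_0$. For all sufficiently small $w$, the Huber loss succeeds whenever $\Delta\ge Q(w^2/9)+\tau+1$.*

*(b) Fix $\tau<\tau_0$. For all sufficiently small $w$, the Huber loss fails for every $\Delta$.*

*(c) For $w\le1/3$, every admissible loss fails if $\Delta<Q(8w^2)-Q(1/9)$.*

*Proof.* By symmetry, take $D=\Delta$. For the Huber loss, (3) gives $|b(t_2)|\le\tau w/(1-w)$. Thus $t_2\to0$ as $w\to0$, uniformly in $s$ and $\Delta$. The ratio for $k=2$ in (4) is

$$
\frac{b(t_1)^2}{2v(t_2)}=\frac{b(t_1)^2}{\tau^2}\cdot\frac{1+o(1)}{2E\min(\xi^2/\tau^2,1)} . \tag{7}
$$

Since $|b|<\tau$, this proves (b).

For (a), take $s=0$. For small $w$ we have $t_1=\Delta+t_2\ge Q(w^2/9)+\tau$. Hence $b(t_1)\to\tau$ and $g\to\tau$, and (7) has a limit greater than one. Moreover,

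$$
v(t_1)\le E\{\tau-\psi(t_1+\xi)\}^2\le4\tau^2P(t_1+\xi<\tau)\le\tfrac49\tau^2w^2 .
$$

The ratio for $k=1$ is therefore at least $9/8-o(1)$, and $\kappa(0)>1$.

For (c), suppose $\kappa^*\ge1$ and choose $s$ attaining it. Then

$$
g=b(t_1)-b(t_2)>0,\qquad v(t_1)\le w^2g^2/2,\qquad v(t_2)\le g^2/2 .
$$

The set $\{x:\psi(x)\le b(t_1)-g/4\}$ is a half-line $(-\infty,c]$. Chebyshev's inequality gives

$$
P(t_1+\xi\le c)\le8w^2,\qquad P(t_2+\xi>c)\le8/9 .
$$

Thus $t_1-c\ge Q(8w^2)$ and $c-t_2\ge-Q(1/9)$. Adding these and using $\Delta\ge t_1-t_2$ proves (c). ∎

For standard Gaussian noise, both bounds equal

$$
2\sqrt{\log(1/w)}+O(1),
$$

whereas least squares needs $\sqrt2/w$. For Student noise with $\nu$ degrees of freedom, both bounds have order $w^{-2/\nu}$. This includes the Cauchy case, where least squares never succeeds. For any noise of finite variance, $Q(w^2/9)=o(1/w)$, so the Huber loss wins by an unbounded factor as $w\to0$.

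Part (b) limits the advice that a smaller $\tau$ clusters better. Below $\tau_0$, the large cluster cannot fuse while a rare cluster stays separate, however far apart they are.

## 5 Numerical Studies

The table gives the critical separation $\Delta$ for standard Gaussian noise and $|D|=\Delta$. Its entries are rounded evaluations of Proposition 2 and of the equation $\kappa(0)=1$. They are not simulations, and no proof uses them.

| Loss | $w=0.5$ | $w=0.1$ | $w=0.01$ |
|---|---|---|---|
| Least squares | 2.83 | 14.1 | 141 |
| Huber, $\tau=1.345$ | 2.43 | 3.29 | 4.57 |

For $w=0.5$, the optimal log-cosh loss has threshold about $2.40$, so the customary cutoff $1.345$ is nearly optimal. This cutoff also exceeds $\tau_0\approx1.04$, so it remains effective for rare clusters.

## 6 Conclusions

We have determined when resistant convex clustering recovers two high-dimensional clusters. The Huber loss does more than bound the effect of outliers. By equalizing the scores within a cluster, it can replace the factor $1/w$ in the least-squares threshold by a tail quantile of the noise. The gain depends on how the signal is spread over the coordinates, and it vanishes for balanced clusters with Gaussian signal and noise.

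These thresholds describe problem (1) and are not information-theoretic limits. They assume uniform weights and independent noise coordinates, and the limit $w\to0$ is taken after $n,p\to\infty$. We have not treated the boundary $\kappa^*=1$, more than two clusters, or a data-driven choice of $\lambda$.

## Appendix

### S.1 Three lemmas

The first lemma is deterministic and also holds for least squares.

**Lemma S.1.** *Let $C$ be a cluster of a minimizer, with centroid $u$ and mean score $\bar y$. Then:*

*(a) $2\operatorname{ave}_C\|y_i-\bar y\|^2\le(\gamma|C|/n)^2$.*

*(b) $\operatorname{ave}_S\|y_i-\bar y\|\le\gamma(|C|-|S|/4)/n$ for every nonempty $S\subseteq C$.*

*(c) $\|\psi(X_l-u)-\bar y\|\ge\gamma|C|/n$ for every $l\notin C$.*

*Proof.* For $l\notin C$, the vector $z_{il}$ is the same for all $i\in C$. Call it $z_{Cl}$. By (2),

$$
\bar y=\frac\gamma n\sum_{l\notin C}z_{Cl},\qquad y_i-\bar y=\frac\gamma n\sum_{i'\in C\setminus\{i\}}z_{ii'}\quad(i\in C).
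$$

For any vectors $h_i$ indexed by $S\subseteq C$, antisymmetry and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\sum_{i\in S}\langle y_i-\bar y,h_i\rangle
&\le\frac\gamma n\Big\{(|C|-|S|)\sum_{i\in S}\|h_i\|+\sum_{i<i'\in S}\|h_i-h_{i'}\|\Big\}\\
&\le\frac{\gamma|S|}n\Big(|C|-|S|+\frac{|S|}{\sqrt2}\Big)\big(\operatorname{ave}_S\|h_i\|^2\big)^{1/2}.
\end{aligned}
$$

Taking $S=C$ and $h_i=y_i-\bar y$ proves (a). Taking unit vectors $h_i$ in the direction of $y_i-\bar y$ proves (b).

For (c), put $e=(U_l-u)/\|U_l-u\|$. Then

$$
\langle y_l-\bar y,e\rangle=\frac\gamma n\Big\{|C|+1+\sum_{l'\notin C,\ l'\ne l}\langle z_{ll'}-z_{Cl'},e\rangle\Big\}.
$$

Each summand is nonnegative, because the subdifferential of $x\mapsto\|x-U_{l'}\|$ is monotone. Monotonicity of $\psi$ gives $\langle\psi(X_l-u)-y_l,e\rangle\ge0$. Adding the two bounds proves (c). ∎

In the next two lemmas, $\psi$ is admissible and $\sup|\psi|=1$. Monotonicity gives $E|\psi(t+\xi)-\psi(t'+\xi)|=|b(t)-b(t')|$, and so

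$$
|v(t)-v(t')|\le4|b(t)-b(t')|. \tag{S.1}
$$

For $t\in\mathbb R^p$, put $\zeta_i(t)=\psi(\xi_i+t)-b(t)$.

**Lemma S.2.** *There is a deterministic sequence $\eta_n\to0$ such that the following holds with probability tending to one. For every $t\in\mathbb R^p$ and $a\in[-2,2]^p$, one can discard at most $\sqrt n$ rows so that the remaining rows, called typical for $(t,a)$, satisfy:*

*(a) $|\langle\zeta_i(t),\zeta_{i'}(t)\rangle-\bar v(t)\mathbf 1\{i=i'\}|\le\eta_n$ and $|\langle\zeta_i(t),a\rangle|\le\eta_n$.*

*(b) $\|\psi(\xi_i+t')-\psi(\xi_i+t)\|^2\le8\|b(t')-b(t)\|^{2/3}+\eta_n$ for all $t'\in\mathbb R^p$.*

*Moreover, uniformly over $t$ and over all sets $S$ of at least $n^{3/4}$ rows:*

*(c) $\operatorname{ave}_S\zeta_i(t)=o(1)$ and $\operatorname{ave}_S\|\zeta_i(t)\|^2=\bar v(t)+o(1)$.*

*For a deterministic sequence $(t,a)$, with probability tending to one no row needs to be discarded.*

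When $a$ is not mentioned, it is zero.

*Proof.* Fix an integer $N$ and let $h=1/N$. Put $q_r=b^{-1}(rh)$ for $|r|<N$, and $q_r=\pm\infty$ for $\pm r\ge N$, with $\psi(\pm\infty)=b(\pm\infty)=\pm1$.

Given $t$, choose $r_j$ with $q_{r_j}\le t_j<q_{r_j+1}$ and set $t_j^0=q_{r_j}$. Round $a$ to a vector $a^0$ with entries in $h\mathbb Z$. There are at most $\{2N(4N+1)\}^p$ grid points $(t^0,a^0)$. For $1\le m\le2N+1$, define

$$
W^m_{ij}=\psi(\xi_{ij}+q_{r_j+m})-\psi(\xi_{ij}+q_{r_j-m}).
$$

Then $0\le W^m_{ij}\le2$ and $EW^m_{ij}\le2mh$.

Fix a grid point. Call row $i$ *bad* if the average over $j$ of $\zeta_{ij}(t^0)^2$, of $\zeta_{ij}(t^0)a^0_j$, or of some $W^m_{ij}$ differs from its mean by more than $h$. Call a pair $i\ne i'$ *bad* if $|\langle\zeta_i(t^0),\zeta_{i'}(t^0)\rangle|>h$.

By Hoeffding's inequality, a given row or pair is bad with probability at most $Ae^{-cp}$, where $A,c>0$ depend only on $N$. Events involving disjoint sets of rows are independent. So the probability that some grid point has $K$ disjoint bad rows or pairs is at most

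$$
\{2N(4N+1)\}^p\,(n^2Ae^{-cp})^K .
$$

Since $\log n=o(p)$, this tends to zero for a large constant $K=K(N)$. Discarding a maximal disjoint family then removes at most $2K$ rows and leaves nothing bad. For a single deterministic grid point, the probability that anything is bad is at most $n^2Ae^{-cp}\to0$.

For a remaining row, the bound on $W^1$ gives $p^{-1}\sum_j|\zeta_{ij}(t)-\zeta_{ij}(t^0)|\le4h$. With (S.1), this proves (a) with error $O(h)$.

For (b), let $\epsilon=\|b(t')-b(t)\|$. At most a fraction $\epsilon^{2/3}$ of the coordinates have $|b(t'_j)-b(t_j)|>\epsilon^{2/3}$. In every other coordinate, the two scores differ by at most $W^m_{ij}$, where $m=\lceil\epsilon^{2/3}/h\rceil+1$. The left side of (b) is thus at most

$$
4\epsilon^{2/3}+2(2mh+h)\le8\epsilon^{2/3}+10h .
$$

Now let $N\to\infty$ so slowly that the probability bounds still tend to zero and $2K\le\sqrt n$. This proves (a) and (b). Part (c) follows from (a) by expanding $\|\operatorname{ave}_S\zeta_i\|^2$, since the $\zeta_i$ are bounded and the discarded rows are a vanishing fraction of $S$. ∎

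**Lemma S.3.** *Suppose $s\ge0$ and $\hat t_1,\hat t_2,\hat g\in\mathbb R^p$ satisfy*

$$
\hat t_1-\hat t_2+s\hat g=\delta,\qquad b(\hat t_1)=w_2\hat g+o(1),\qquad b(\hat t_2)=-w_1\hat g+o(1).
$$

*Then, uniformly in $s$,*

$$
b(\hat t_k)=b(t_k(s,\delta))+o(1),\qquad\|\hat g\|=G(s)+o(1),\qquad\bar v(\hat t_k)=V_k(s)+o(1).
$$

*Proof.* Fix a coordinate. Let $e_1,e_2$ be the two errors there, and let $(t_1,t_2,g)$ be the exact solution of (3). If $\hat g-g>(|e_1|+|e_2|)/w$, then $\hat t_1>t_1$ and $\hat t_2<t_2$. This contradicts

$$
\hat t_1-\hat t_2+s\hat g=t_1-t_2+sg .
$$

The opposite deviation is excluded in the same way. Hence $\hat g=g(s,\delta)+o(1)$, and the first claim follows. By (S.1), $\bar v(\hat t_k)=\bar v(t_k(s,\delta))+o(1)$.

As $d$ increases, $t_1$, $-t_2$ and $g$ all increase. So each $t_k(s,\cdot)$ is 1-Lipschitz. Since $g=b(t_1)-b(t_2)$, the functions $g(s,\cdot)^2$ and $v(t_k(s,\cdot))$ are bounded and Lipschitz uniformly in $s$. Weak convergence of the empirical law of $\delta$ is uniform over such functions, which gives the other two claims. ∎

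### S.2 Proof of Proposition 2

Let $\bar X_k$ and $\bar\xi_k$ be the group averages. For least squares, (5) gives $(1+\hat s)\hat g=\bar X_1-\bar X_2$. The restricted solution therefore has distinct centroids exactly when $\gamma<\|\bar X_1-\bar X_2\|$.

Let $T_k=\operatorname{ave}_{C_k}\|\xi_i\|^2$, so that $T_k\to\sigma^2$ in probability. Given all $|\xi_{ij}|$, the signs are independent and uniform. The conditional mean of $\|\bar\xi_k\|^2$ is thus $T_k/|C_k|$, and $\|\bar\xi_k\|^2=o_P(T_k)$. By Lemma S.1(a), recovery requires

$$
2T_k\{1-o_P(1)\}\le\hat w_k^2\Big\{\|\delta\|+o_P\big(\sqrt{T_1+T_2}\big)\Big\}^2,\qquad k=1,2 .
$$

If $w^2ED^2<2\sigma^2<\infty$, this fails for $k=1$. If $\sigma^2=\infty$, it fails for the group with the larger $T_k$.

For sub-Gaussian noise, Bernstein's inequality and $\log n=o(p)$ give $\max_{i\ne i'}\|\xi_i-\xi_{i'}\|^2\to2\sigma^2$ in probability. Within a group, $y_i-y_{i'}=\xi_i-\xi_{i'}$. The certificate in the proof of Theorem 3 therefore works for any fixed $\gamma$ with $\sqrt2\sigma/w<\gamma<(ED^2)^{1/2}$. ∎

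### S.3 Proof of Theorem 4

Normalize so that $\sup|\psi|=1$, and let $L$ be the Lipschitz constant of $\psi$. Work on the event of Lemma S.2, intersected with the event $\sum_{ij}|\xi_{ij}|\le2npE|\xi|$. The probability of this intersection tends to one.

Suppose that, along a sequence of such data sets, some minimizer has a cluster $C$ with $\epsilon n\le|C|\le(1-\epsilon)n$. Let $u$ be its centroid and $\bar y$ its mean score. Pass to a subsequence along which both proportions $|C\cap C_k|/n$ converge. We show that $\kappa^*\ge1$.

**Step 1: $C$ is almost one of the groups.** Suppose $|C\cap C_k|\ge cn$ for a constant $c>0$, and put $t=\mu_k-u$. By (2), $\|y_i\|\le\gamma$. Lemma S.2(c) gives

$$
\gamma^2\ge\operatorname{ave}_{C\cap C_k}\|y_i\|^2\ge\inf_{x\in\mathbb R}E\psi(x+\xi)^2-o(1).
$$

The infimum is positive, so $\gamma$ is bounded away from zero. Lemma S.1(c) also gives $\gamma\le2/\epsilon$.

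Take $a=b(t)-\bar y$. Every row $i\in C_k$ that is typical for $(t,a)$ satisfies

$$
\|\psi(X_i-u)-\bar y\|=r+o(1),\qquad r^2=\bar v(t)+\|a\|^2 .
$$

Apply Lemma S.1(b) to the typical rows of $C\cap C_k$. It gives $r\le\gamma|C|/n-\gamma c/8+o(1)$. By Lemma S.1(c), every typical row of $C_k$ then belongs to $C$.

Thus $C$ contains almost all or almost none of each group. Its size forces it to contain almost all of exactly one. The labels are interchangeable, so we may assume $|C\,\triangle\,C_1|=o(n)$. With $\hat t_1=\mu_1-u$, Lemmas S.2(c) and S.1(a) give

$$
\bar y=b(\hat t_1)+o(1),\qquad 2\bar v(\hat t_1)\le\gamma^2/4+o(1). \tag{S.2}
$$

**Step 2: the other centroids lie in almost one direction.** The second group need not be fused. We compare it with a fused mirror image of $C$.

Let $S$ consist of the rows of $C_2\setminus C$ that are typical for $-\hat t_1$. Then $|S|=n/2+o(n)$. For $l\in S$, put

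$$
d_l=\|U_l-u\|>0,\qquad e_l=(U_l-u)/d_l .
$$

Let $\bar d$, $\bar e$ and $\bar y_S$ denote averages over $S$. By (2), uniformly in $l\in S$,

$$
y_l=\frac\gamma2e_l+\frac\gamma n\sum_{l'\in S\setminus\{l\}}z_{ll'}+o(1). \tag{S.3}
$$

Averaging (S.3), and using that all $n$ scores sum to zero, gives

$$
\bar y_S=\frac\gamma2\bar e+o(1)=-b(\hat t_1)+o(1). \tag{S.4}
$$

By the intermediate value theorem in each coordinate, there is $u'\in\mathbb R^p$ such that the vectors $\tilde y_l=\psi(X_l-u')$ have average exactly $\bar y_S$ over $S$. Lemma S.2(c) and (S.4) give $b(\mu_2-u')=b(-\hat t_1)+o(1)$. Parts (b) and (a) of that lemma, with (S.2) and the evenness of $v$, then give

$$
\tilde y_l=\psi(\xi_l-\hat t_1)+o(1),\qquad\|\tilde y_l-\tilde y_{l'}\|\le\gamma/2+o(1), \tag{S.5}
$$

uniformly over $l,l'\in S$.

Because $\psi$ is nondecreasing and $L$-Lipschitz,

$$
J:=\operatorname{ave}_S\langle\tilde y_l-y_l,\,U_l-u'\rangle\ge L^{-1}\operatorname{ave}_S\|\tilde y_l-y_l\|^2 . \tag{S.6}
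$$

The differences $\tilde y_l-y_l$ sum to zero, so $u'$ may be replaced by $u$ in $J$. Put

$$
H=|S|^{-2}\sum_{l<l'\in S}\|U_l-U_{l'}\|\le\bar d .
$$

From (S.3),

$$
\operatorname{ave}_S\langle y_l,U_l-u\rangle=\frac\gamma2(\bar d+H)+o(\bar d).
$$

From (S.4) and (S.5),

$$
\begin{aligned}
\operatorname{ave}_S\langle\tilde y_l,U_l-u\rangle
&=\langle\bar y_S,\operatorname{ave}_S(U_l-u)\rangle+|S|^{-2}\sum_{l<l'\in S}\langle\tilde y_l-\tilde y_{l'},U_l-U_{l'}\rangle\\
&\le\frac\gamma2(\|\bar e\|\bar d+H)+o(\bar d).
\end{aligned}
$$

Subtracting yields

$$
0\le J\le-\frac\gamma2(1-\|\bar e\|)\bar d+o(\bar d).
$$

Hence $\|\bar e\|\to1$ and $J=o(\bar d)$. This holds however small $\bar d$ is.

**Step 3: the equations (3) hold approximately.** Compare the minimizer with the matrix whose rows all equal $\mu_1$. Since $0\le\rho(x)\le|x|$,

$$
\frac{\gamma p}{n}|C||S|\,\bar d\le\sum_{ij}|\xi_{ij}|+n\sum_j|\delta_j|=O(np).
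$$

Thus $\bar d=O(1)$ and $J=o(1)$. Also $\operatorname{ave}_S\|e_l-\bar e\|^2=1-\|\bar e\|^2=o(1)$. By (S.6) and Markov's inequality, at least a third of the rows in $S$ satisfy

$$
d_l\le2\bar d,\qquad e_l=\bar e+o(1),\qquad y_l=\tilde y_l+o(1),
$$

with uniform errors. Divide $[0,2\bar d]$ into $\lceil\log n\rceil$ equal intervals. We obtain a bounded $d\ge0$ and a set $S'$ of at least $n^{3/4}$ of these rows on which $d_l=d+o(1)$.

Put $\hat t_2=\mu_2-u-d\bar e$. For $l\in S'$ we have $U_l=u+d\bar e+o(1)$, and so

$$
\psi(\xi_l+\hat t_2)=y_l+o(1)=\psi(\xi_l-\hat t_1)+o(1).
$$

Averaging over $S'$ and applying Lemma S.2(c) gives $b(\hat t_2)=-b(\hat t_1)+o(1)$.

Now set $\hat g=-\gamma\bar e$ and $s=d/\gamma$. Then $\hat t_1-\hat t_2+s\hat g=\delta$, and (S.4) supplies the remaining hypotheses of Lemma S.3. That lemma and $\|\bar e\|\to1$ give

$$
\gamma=G(s)+o(1),\qquad\bar v(\hat t_1)=V_1(s)+o(1).
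$$

Since $V_1=V_2$ when $w=1/2$, (S.2) implies $\kappa(s)\ge1-o(1)$. This contradicts $\kappa^*<1$ and proves the first assertion.

**Step 4: the adjusted Rand index.** Choose a pair of observations uniformly at random. Consider the indicators that the pair lies together in the true partition and in the estimated partition, with means $A$ and $B$. The adjusted Rand index is their covariance divided by $(A+B)/2-AB$.

Here $A\to1/2$, so the denominator tends to $1/4$. The covariance is at most $\min(B,1-B)$ in absolute value. If no cluster has size between $\epsilon n$ and $(1-\epsilon)n$, this minimum is at most $2\epsilon+o(1)$. As $\epsilon$ is arbitrary, the index tends to zero uniformly on the path. The case $\kappa^*>1$ follows from Theorem 3. ∎

### S.4 Proofs of Proposition 5 and the last claim of Theorem 6

*Proof of Proposition 5.* Fix $t>0$ and put $Z=t+\xi$. By symmetry and log-concavity of $f$, the function

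$$
h(r)=E(\operatorname{sign}Z\mid|Z|=r)=\frac{f(r-t)-f(r+t)}{f(r-t)+f(r+t)}
$$

is nonnegative and nondecreasing for $r\ge0$. Therefore

$$
v'(t)=2\operatorname{Cov}\{\psi(Z),\psi'(Z)\}=2\operatorname{Cov}\{\psi(|Z|)h(|Z|),\,\psi'(|Z|)\}\le0,
$$

because the first function of $|Z|$ is nondecreasing and the second is nonincreasing. As $s$ increases, $|g|$ and both $|t_k|$ decrease. So $G$ decreases, each $V_k$ is nondecreasing, and $\kappa$ is nonincreasing. ∎

*Proof of the last claim of Theorem 6.* The reduction of maximal correlation to monotone functions under positive dependence is known; see Yu (2008). We include the argument to account for oddness.

Let

$$
T\psi=E[E\{\psi(Y)\mid\theta\}\mid Y]
$$

on the centered functions in $L^2(Y)$. This operator is self-adjoint and positive semidefinite, and its norm is the squared maximal correlation.

A log-concave location family has monotone likelihood ratios, so both conditional expectations preserve monotonicity. They also preserve oddness. By the definition of $\varrho$, each multiplies the norm of an odd nondecreasing function by at most $\varrho$.

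Let $\psi$ be centered, bounded and nondecreasing, and put $\psi^*(x)=-\psi(-x)$. The functions $T^m\psi$ and $T^m\psi^*$ are centered and nondecreasing, so their inner product is nonnegative. Since $\psi+\psi^*$ is odd and nondecreasing,

$$
\|T^m\psi\|_{L^2}\le\|T^m(\psi+\psi^*)\|_{L^2}\le2\varrho^{2m}\|\psi\|_{L^2}.
$$

Such functions span a dense subspace, so the spectral theorem gives $\|T\|\le\varrho^2$. The reverse inequality holds by definition. ∎
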